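# Sharp minimax estimation of conditional tails – the case of a pointwise second order bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the asymptotic minimax risk, with its exact constant, for estimating the tail index of a Pareto-type response at a given value of a random covariate in $\mathbb R^p$. The model imposes Lipschitz conditions on the covariate density and the log survival function, and a second order bound at the target point only. Its constants are known, and the risk is the larger of the two one-sided error probabilities. The bound is attained by an explicit estimator whose threshold rises with the distance to the target. We then compare the kernel estimators of Goegebeur, Guillou and Schorgen with this benchmark. As $p\to\infty$, the asymptotic error of the best tuned Hill-type estimator exceeds the optimum by a factor of about $0.557p$. For the best member of their second family the factor is of order $\sqrt p$, and for the best member of their first family it tends to $\ln4$.

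**Keywords:** tail index, random covariate, minimax constant, kernel statistic, taut string.

## 1 Introduction

A tail index is estimated from the largest observations. When it depends on a covariate, these observations must also lie near the point of interest, so few of them remain and their efficient use matters. We consider a covariate $X\in\mathbb R^p$ with density $g$ and a positive response $Y$ with conditional survival function
$$\bar F(y;x)=y^{-1/\gamma(x)}\ell(y;x),$$
where $\ell(\cdot;x)$ is slowly varying. We ask how accurately $\gamma(x)$ can be estimated at a fixed $x$.

Local estimators were studied by Gardes and Girard (2008) for fixed designs, by Daouia *et al.* (2011) and Stupfler (2013) for random designs, and by Bladt *et al.* (2025) for time series. Our starting point is Goegebeur, Guillou and Schorgen (2012), hereafter GGS. They introduce two families of estimators, each indexed by a power $t$ of the log-excesses and by two kernels $K$ and $L$. They prove asymptotic normality from a second order condition, which they use only at $x$, and a Lipschitz condition on ratios of log survival functions. These limit theorems do not say how much better another estimator could be.

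Without covariates, the optimal rate is due to Hall and Welsh (1984); see also Novak (2014) and Carpentier and Kim (2015). The closest work to ours is Drees (2001), who bounded the minimax risk at the level of constants and showed that the Hill estimator gives only slightly longer confidence intervals than the best ones. Uniform inference in that setting is developed further by Sasaki and Wang (2022) and Zhou (2026). We know of no earlier sharp constant for a nonparametric conditional tail index.

We obtain this constant under a quantitative form of the assumptions of GGS, and we measure the loss of their estimators. With one covariate and second order exponent one, the Hill-type estimator of their simulations asymptotically needs 6.6 times the optimal sample size in the worst case. In high dimension, the best of their estimators combine a power $t$ proportional to $p$ with two kernels of different widths.

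The risk criterion is that of Huber (1968). The strategy of finding a hardest pair of models and using its score as an estimator comes from Donoho and Liu (1991) and Donoho (1994); see also Armstrong and Kolesár (2018). Here the hardest pair is built from taut strings, which are familiar from a different use in regression (Davies and Kovac, 2001).

Section 2 constructs the optimal estimator and gives the matching lower bound. Section 3 treats the estimators of GGS, and Section 4 evaluates the constants in an example. All proofs are in the appendix.

## 2 Construction of an optimal estimator and minimax properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean norm, $|S|$ for the volume of the unit ball and $\bar\Phi$ for the standard normal survival function. Fix $x\in\mathbb R^p$, constants $A,\beta,c>0$, and a density $g$ satisfying

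$(\mathcal G)$ *$g$ is Lipschitz on $\mathbb R^p$ and $g(x)>0$.*

The departure from an exact Pareto tail is measured by
$$\eta(y;z):=1+\gamma(z)\,y\,\partial_y\ln\bar F(y;z).$$
Let $\mathcal P$ be the set of laws with covariate density $g$ for which there are $\gamma(x)>0$ and $y_0>1$, with $\bar F(y_0;x)\ge1/2$, such that the following hold on $y\ge y_0$.

$(\mathcal F)$ *For all $z,z'\in\mathbb R^p$, $0<\bar F(y;z)<1$ and*
$$\left|\frac{\ln\bar F(y;z)}{\ln\bar F(y;z')}-1\right|\le c|z-z'|.$$

$(\mathcal H)$ *$\bar F(\cdot;x)$ is absolutely continuous and $|\eta(y;x)|\le A\bar F^\beta(y;x)$ almost everywhere.*

Conditions $(\mathcal G)$ and $(\mathcal F)$ are those of GGS. Their second order condition $(\mathcal R_2)$ at a point $z$ requires that, for some $\rho(z)<0$ and some $b(y;z)\to0$ of eventually constant sign,
$$\frac{v^{1/\gamma(z)}\bar F(vy;z)/\bar F(y;z)-1}{b(y;z)}\to\frac{v^{\rho(z)/\gamma(z)}-1}{\gamma(z)\rho(z)},\qquad y\to\infty,\ v>0.$$
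It holds with $b=\gamma\eta$ when $\eta(y;z)$ is eventually a nonzero multiple of $y^{\rho(z)/\gamma(z)}$. A limit relation gives no uniform control, so we use the bound $(\mathcal H)$, in which $\beta$ plays the role of $-\rho(x)$.

The risk of an estimator $\hat\gamma$ at precision $\delta$ is
$$\mathcal E_n(\hat\gamma,\delta):=\sup_{P\in\mathcal P}\max\left\{P\big(\hat\gamma>e^{\delta}\gamma(x)\big),\ P\big(\hat\gamma<e^{-\delta}\gamma(x)\big)\right\}.$$
The relevant scale for $\delta$ is
$$\varepsilon_n:=\left\{\frac{A^{1/\beta}}{n\,g(x)}\left(\frac{c\ln n}{\beta q}\right)^p\right\}^{1/q},\qquad q:=p+2+\frac1\beta .$$

We first construct the function that determines the constant. For $w>0$ let
$$f(w):=\ln w+\frac{w^{-\beta}}\beta,\qquad \chi(w):=f(w)-wf'(w)=\ln w-1+\Big(1+\frac1\beta\Big)w^{-\beta}.$$
To the left of $w_*:=(1+\beta)^{1/\beta}$, $f$ is convex and $\chi$ decreases from $\infty$. To the right, $f$ is concave and $\chi$ increases to $\infty$.

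For each $r\ge0$ there is a unique pair $1<v_-(r)\le w_*\le v_+(r)$ with
$$f'(v_-)=f'(v_+),\qquad \chi(v_+)-\chi(v_-)=2r.$$
Indeed, if $\sigma$ is the common slope, the last difference is $\int(f'-\sigma)_+$. This increases continuously from $0$ to $\infty$ as $\sigma$ decreases from $f'(w_*)$ to $0$. Thus $v_-$ decreases, $v_+$ increases, and $I(r):=\chi(v_-(r))+r$ increases from $\chi(w_*)$ to $\infty$.

Given $m\ge\chi(w_*)$, define $r_0$ by $I(r_0)=m$, and define $w_1\le w_2\le w_3$, depending on $r$, as follows.

- For $r\le r_0$, let $w_1\le w_*$ solve $\chi(w_1)=m-r$, and put $w_2=v_-(r)$, $w_3=v_+(r)$.
- For $r>r_0$, let $w_1=w_2=w_3>w_*$ solve $\chi(w_3)=m+r$.

Primes denote derivatives in $w$. Let $G(r,0):=0$ and
$$G'(r,w):=\begin{cases}f'(w_1),&w\le w_1,\\ f'(w_3),&w_2\le w\le w_3,\\ f'(w),&\text{otherwise.}\end{cases}$$
Then $G(r,\cdot)$ is continuously differentiable, and
$$G=f-m+r\ \text{ on }(w_1,w_2),\qquad G=f-m-r\ \text{ on }[w_3,\infty).\tag{1}$$
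Geometrically, it is a string pulled taut from the origin between the curves $f-m\pm r$. Write $s(r):=f'(w_1)$ for its initial slope.

**Lemma 1** *There is a unique $m>\chi(w_*)$ such that $\int_{\mathbb R^p}s(|\zeta|)\,d\zeta=0$.*

From now on $m$ has this value, and $w_0:=w_1(0)$. Define
$$J:=\int_{\mathbb R^p}\int_0^\infty G'(|\zeta|,w)^2\,dw\,d\zeta,\qquad \psi:=G-wG',$$
$$M(w):=\int_{\mathbb R^p}G'(|\zeta|,w)\,d\zeta,\qquad \Lambda:=\int_{w_0}^\infty\frac{M(w)}{w}\,dw,$$
and let $\nu$ be the signed measure $-G''(|\zeta|,w)\,dw\,d\zeta$. All these objects depend only on $p$ and $\beta$.

**Lemma 2** *There is a constant $C$ such that, for all $r,r'\ge0$ and $w>0$:*

*(a) $|G(r,w)-G(r',w)|\le|r-r'|\min(1,w/w_0)$.*

*(b) $|G'(r,w)|\le C\min(e^{-r},1/w)$. The measure $|\nu|$ is carried by $\{w\ge w_0\}$ and integrates $(1+|\zeta|)e^{|\zeta|/2}w^{1/4}$.*

*(c) $|wG'(0,w)-1|\le w^{-\beta}$.*

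*(d) $M\ge0$, and $\nu$ has total mass zero.*

*(e) $0<J<\infty$ and*
$$J=\iint\frac{\psi^2(|\zeta|,w)}{w^2}\,dw\,d\zeta=\Lambda-\int_{w_0}^\infty\frac{M(w)}{w^{1+\beta}}\,dw-\int|\zeta|\,d|\nu|.$$

The next lemma describes the laws in $\mathcal P$ near a high threshold.

**Lemma 3** *Consider a sequence of laws in $\mathcal P$ and positive non-random sequences $u\to0$, $h$, $\omega$, $\tilde\gamma$ such that*
$$\kappa:=\ln\{\bar F(\omega;x)/u\}\to0,\qquad \vartheta:=1-\tilde\gamma/\gamma(x)\to0.$$
*Put $\alpha_1:=ch\ln(1/u)$ and $\alpha_2:=Au^\beta$, and define $D$ by*
$$\bar F(\omega w^{\tilde\gamma};x+h\zeta)=uw^{-1}e^{D(\zeta,w)}.$$
*Then $D(0,1)=\kappa$. For fixed $w_-\in(0,1]$, uniformly in $\zeta$ and in (almost every) $w\ge w_-$,*
$$|w\,\partial_wD(0,w)-\vartheta|\le\alpha_2\{w^{-\beta}+o(1)\},$$
$$|D(\zeta,w)-D(0,w)|\le\alpha_1|\zeta|\{1+o(1)(1+|\ln w|)\}.$$

We now define the estimator. Given $\theta>0$, set
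$$\delta:=\theta\varepsilon_n,\qquad u:=(\delta/A)^{1/\beta},\qquad\lambda:=\ln(1/u),\qquad h:=\delta/(c\lambda).\tag{2}$$
Since $\lambda\sim\ln n/(\beta q)$,
$$nh^pu\,g(x)\,\delta^2\to\theta^q.\tag{3}$$

Among the first $n_0:=\lfloor n/\ln n\rfloor$ observations, keep the $N$ for which $|X_i-x|\le h$. For $j=0,1$, let $Q_j$ be the $\lceil Nue^{-j}\rceil$-th largest of their responses, and put $\tilde\gamma:=\ln(Q_1/Q_0)$. For $i>n_0$ let $Z_i:=|X_i-x|/h$ and $W_i:=(Y_i/Q_0)^{1/\tilde\gamma}$. The estimator is
$$\hat\gamma_n^*:=\tilde\gamma\,\exp\left(\frac{|S|\sum_{i>n_0}\psi(Z_i,W_i)\mathbf 1\{Z_i\le\ln n\}}{\Lambda\sum_{i>n_0}\mathbf 1\{Z_i\le1,\ W_i>1\}}\right).\tag{4}$$
Here and below, an undefined estimator is set to 1.

For $r>r_0$ we have $\psi(r,w)=\{\chi(w)-m-r\}\mathbf 1\{w>w_3\}$, which is close to a log-excess over $e^{m+1+r}$. Distance therefore acts by raising the threshold, where a kernel estimator would lower a weight. The tuning (2) uses $A$, $\beta$, $c$ and $g(x)$, and we do not study adaptation to them.

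**Theorem 1** *Assume $(\mathcal G)$. For every $\theta>0$,*
$$\limsup_{n\to\infty}\mathcal E_n(\hat\gamma_n^*,\theta\varepsilon_n)\le\bar\Phi\big(\sqrt{J\theta^q}\big).$$

**Theorem 2** *Assume $(\mathcal G)$. For every $\theta>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \mathcal E_n(\hat\gamma,\theta\varepsilon_n)\ge\bar\Phi\big(\sqrt{J\theta^q}\big).$$
*For any fixed $\beta'\in(0,\beta)$, this remains true if $\mathcal P$ is restricted to the laws that satisfy $(\mathcal R_2)$ at every $z$, have $\rho(x)=-\beta$, and obey $|\eta(y;z)|\le A\bar F^{\beta'}(y;z)$ for all $z$ and $y\ge y_0$.*

**Corollary 1** *Assume $(\mathcal G)$, and let $\bar\Phi(z_\alpha)=\alpha<1/2$. There exist intervals $[\hat\gamma e^{-\theta\varepsilon_n},\hat\gamma e^{\theta\varepsilon_n}]$ that miss $\gamma(x)$ on each side with probability at most $\alpha+o(1)$, uniformly over $\mathcal P$, if and only if $\theta\ge(z_\alpha^2/J)^{1/q}$.*

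Theorem 2 covers bias-corrected estimators, even when $\rho(x)$ is known. The gains that GGS establish for a fixed law therefore cannot improve this uniform bound.

The restriction $\beta'<\beta$ is needed. If $(\mathcal H)$ held at every $z$, the mean log-excess throughout the window would be $\gamma(x)\{1+O(h+u^\beta)\}$. The local Hill estimator would then attain the rate $n^{-1/q}$. The logarithm in $\varepsilon_n$ is thus the price of assuming the full second order exponent only at $x$.

## 3 Efficiency of the kernel estimators of $\gamma(x)$

Let $K$ and $L$ be bounded densities supported in the unit ball, and put
$$T_t(K):=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\Big(\ln\frac{Y_i}{\omega}\Big)_+^t\,\mathbf 1\{Y_i>\omega\}.$$
The estimators of GGS have the form
$$\hat\gamma=\left(\frac{T_{t_1}(K)/\Gamma(t_1+1)}{T_{t_2}(L)/\Gamma(t_2+1)}\right)^{1/(t_1-t_2)}.$$
Their first family $\hat\gamma^{(1)}$ has $(t_1,t_2)=(t,0)$ with $t>0$. Their second family $\hat\gamma^{(2)}$ has $(t_1,t_2)=(t+1,t)$ with $t\ge0$. The common case $(1,0)$ is the Hill-type estimator.

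We give these estimators an oracle threshold, defined by $\bar F(\omega;x)=u$. A *tuning* is any pair of non-random sequences $(h,u)$ with
$$u\to0,\qquad h\ln u\to0,\qquad nh^pu\to\infty.$$
These are the conditions of Theorem 1 in GGS.

With $c_t:=\Gamma(2t+1)/\Gamma^2(t+1)$, the variance constants found by GGS are
$$V=\frac{(c_t-1)\|K\|_2^2+\|K-L\|_2^2}{t^2}\qquad\text{for }\hat\gamma^{(1)},$$
$$V=c_t\left\{\frac{2t+1}{(t+1)^2}\|K\|_2^2+\Big\|L-\frac{2t+1}{t+1}K\Big\|_2^2\right\}\qquad\text{for }\hat\gamma^{(2)}.$$
Let $\pi_t$ be the gamma law with shape $t$ and scale 1, with $\pi_0$ the point mass at 0. Let $\|\cdot\|$ be the total variation norm and $m_K:=\int|\zeta|K(\zeta)\,d\zeta$. Define
$$b_1:=\frac{\|m_K\pi_{t_1}-m_L\pi_{t_2}\|}{t_1-t_2},\qquad b_2:=\frac{(1+\beta)^{-t_2}-(1+\beta)^{-t_1}}{\beta(t_1-t_2)},$$
$$\tilde J:=\frac{4p^p}{q^q\,V\,b_1^p\,(\beta b_2)^{1/\beta}}.$$
The constant $b_2$ is the bias coefficient of GGS. The constant $b_1$ measures the bias due to the covariate, which their bandwidth conditions make negligible.

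**Theorem 3** *Assume $(\mathcal G)$, and fix $t$, $K$, $L$ and $\theta>0$. For either family and every tuning,*
$$\liminf_{n\to\infty}\mathcal E_n(\hat\gamma,\theta\varepsilon_n)\ge\bar\Phi\big(\sqrt{\tilde J\theta^q}\big).$$
*For $\hat\gamma^{(1)}$, and for $\hat\gamma^{(2)}$ with $K=L$, there is a tuning for which the risk converges to this bound.*

In the cases of equality, the best tuned estimator needs asymptotically $J/\tilde J$ times as many observations as $\hat\gamma_n^*$. At equal sample size, its intervals are longer by the factor
$$\mathcal L:=(J/\tilde J)^{1/q}.$$
In the remaining case these quantities are lower bounds for the loss. They refer to the limit $n\to\infty$ with $p$ fixed, and we now study their growth in $p$.

**Theorem 4** *Fix $\beta>0$. Let $\mu=0.2784\ldots$ solve $\mu e^{1+\mu}=1$, and let $k_\beta:=\ln4-\beta^{-1}\ln(1+\beta)>0$. As $p\to\infty$:*

*(i) for the Hill-type estimator, $\inf_{K,L}\mathcal L\sim2\mu p$;*

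*(ii) for $\hat\gamma^{(2)}$, $\inf_{t,K,L}\mathcal L\sim2\mu\sqrt{e\,k_\beta\,p/\pi}$, and the same holds under the restriction $K=L$;*

*(iii) for $\hat\gamma^{(1)}$ with $K=L$, $\inf_{t,K}\mathcal L\to2e\mu\ln4=2.09\ldots$;*

*(iv) for $\hat\gamma^{(1)}$, $\inf_{t,K,L}\mathcal L\to\ln4=1.38\ldots$.*

The limit in (iv) is reached with $t=(1+\mu)p/\ln4\approx0.92p$ and uniform kernels, the radius of $K$ being $1/\mu\approx3.59$ times that of $L$.

GGS observe that their second family has the smaller second order bias, and that the Hill-type estimator has the smallest variance when $K=L$. Theorem 4 shows that, once the covariate bias is counted, both are outperformed over $\mathcal P$ by unbounded factors.

## 4 Numerical results

Take $p=\beta=1$, which corresponds to the simulation design of GGS. Then $1/v_-+1/v_+=1$. The equation of Lemma 1 reduces to
$$(y-1)^2(4y-1)=6y^2e^{2-4y},\qquad y=1/w_0>1.$$
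It gives $y\approx1.3089$, $m\approx1.3487$ and $r_0\approx0.4185$. Moreover,
$$\int_0^\infty G'(r,w)^2\,dw=\varphi(w_1)-\varphi(w_2)+\varphi(w_3),\qquad \varphi(w):=\frac2w-\frac3{w^2}+\frac4{3w^3}.$$
The integrals of this expression over $[0,r_0]$ and $[r_0,\infty)$ are about $0.1026$ and $0.1278$. Hence $J\approx0.461$.

Table 1 uses the kernel $K(z)=L(z)=\frac{15}{16}(1-z^2)_+^2$ chosen by GGS, for which $\|K\|_2^2=5/7$ and $m_K=5/16$. Its entries are asymptotic worst-case constants and make no claim about small samples.

| Estimator | $J$ or $\tilde J$ | Sample size ratio | Length ratio |
|---|---|---|---|
| $\hat\gamma_n^*$ | 0.461 | 1 | 1 |
| Hill-type | 0.070 | 6.6 | 1.60 |
| $\hat\gamma^{(1)}$, $t=3$ | 0.171 | 2.7 | 1.28 |
| $\hat\gamma^{(2)}$, $t=1$ | 0.190 | 2.4 | 1.25 |

Table 1: Efficiency over $\mathcal P$ under the best tuning, for $p=\beta=1$.

## Appendix: Proofs

The letter $C$ denotes a constant whose value may change from line to line.

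### Proof of Lemma 1

For $w\ge1$ we have $\ln w-1\le\chi(w)\le\ln w+1/\beta$. For $w\ge w_*$ we have $\beta/(1+\beta)\le wf'(w)\le1$. Hence, with constants depending only on $\beta$,
$$|r_0-m|\le C,\qquad s(r)\asymp1/w_3\asymp e^{-m-r}\quad\text{for }r\ge r_0.\tag{5}$$
Since $s$ is bounded on $[0,r_0]$, the function $s(|\zeta|)$ is integrable for every $m$.

Fix $r$ and let $m$ increase. While $m<I(r)$, the point $w_1$ moves to the right in the region where $f$ is concave. For $m\ge I(r)$, it moves towards 0 in the region where $f$ is convex. The two slopes agree at $m=I(r)$. Thus $s(r)$ is continuous and strictly decreasing in $m$, with limit $-\infty$, and it is positive at $m=\chi(w_*)$. By dominated and monotone convergence, its integral has the same properties. ∎

### Proof of Lemma 2

(a) Let $r<r'$ and $\Delta:=G(r',\cdot)-G(r,\cdot)$. If $r'\le r_0$, then
$$w_1(r)\le w_1(r')\le w_2(r')\le w_2(r)\le w_3(r)\le w_3(r').$$
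Compare the slopes and use (1). The function $\Delta$ rises from 0 to $r'-r$ on $[0,w_1(r')]$ and is constant up to $w_2(r')$. It then falls to $r-r'$ on $[w_2(r'),w_3(r')]$ and is constant afterwards.

If $r\ge r_0$, then $\Delta$ falls from 0 to $r-r'$ on $[0,w_3(r')]$ and is constant afterwards. Splitting at $r_0$ if necessary, we get $|\Delta|\le r'-r$ in all cases. Finally, $\Delta$ is linear on $[0,w_0]$, because $w_1\ge w_0$ for every $r$.

(b) The bound on $G'$ follows from its definition and (5). Also $|G''|\le Cw^{-2}\mathbf 1\{w\ge w_1\}$ with $w_1\ge\max(w_0,e^r/C)$. Hence $\int w^{1/4}|G''|\,dw\le Ce^{-3r/4}$.

(c) For $r=0$ we have $w_2=w_3$, so $wG'-1=-w^{-\beta}$ when $w\ge w_0$. For $w<w_0$, we have $f'(w)\le G'(0,w)=f'(w_0)\le1/w$.

(d) By Lemma 1, $M=0$ on $(0,w_0]$. On $(0,w_*)$ we have $G''\ge0$, and on $[w_*,\infty)$ we have $G'>0$. Thus $M\ge0$. Since $\nu(\mathbb R^p\times(w,\infty))=M(w)$, the total mass is zero. Fubini's theorem then gives
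$$\int\phi(w)\,d\nu=\int_{w_0}^\infty\phi'(w)M(w)\,dw\tag{6}$$
for every locally absolutely continuous $\phi$ with $w\phi'(w)$ bounded on $[w_0,\infty)$.

(e) Clearly $J>0$, and $J<\infty$ by (b). The first identity follows from $\psi^2/w^2=G'^2-(G^2/w)'$, because $G^2/w$ vanishes at $0$ and $\infty$.

Integration by parts gives $J=\int G\,d\nu$. By (1), $G=f-m+|\zeta|$ where $\nu$ is negative, and $G=f-m-|\zeta|$ where it is positive. So
$$J=\int(f-m)\,d\nu-\int|\zeta|\,d|\nu|,$$
and (6) completes the proof. ∎

### Proof of Lemma 3

For large $n$, choose $y_1>y_0$ with $\bar F(y_1;x)=2u/w_-$. On $[y_1,\infty)$ we have $\eta(\cdot;x)=O(\alpha_2)$, so the derivative of $\ln\bar F(y;x)$ with respect to $\ln y$ is $-(1+o(1))/\tilde\gamma$. It follows that $\tilde\gamma^{-1}\ln(\omega/y_1)\to\ln(2/w_-)$, and hence $\omega w_-^{\tilde\gamma}>y_1$ eventually.

For $w\ge w_-$,
$$w\,\partial_wD(0,w)=\vartheta+(1-\vartheta)\,\eta(\omega w^{\tilde\gamma};x).$$
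This shows first that $D(0,w)=o(1)(1+|\ln w|)$. Condition $(\mathcal H)$ then gives
$$|\eta|\le\alpha_2w^{-\beta}e^{\beta D(0,w)}=\alpha_2\{w^{-\beta}+o(1)\},$$
which proves the first bound. The second follows from $(\mathcal F)$, which gives
$$|D(\zeta,w)-D(0,w)|\le ch|\zeta|\{\ln(1/u)+\ln w-D(0,w)\}.\qquad∎$$

### Proof of Theorem 1

It suffices to bound the two error probabilities along an arbitrary sequence of laws in $\mathcal P$.

*The preliminary estimates.* By (3), $Nu\asymp\delta^{-2}/\ln n$ with probability tending to one. Define $y_j^\pm$ by
$$\bar F(y_j^\pm;x)=u\exp(-j\mp\delta^{3/4}),\qquad j=0,1.$$
Given $N$, the number of retained responses above $y_j^\pm$ is binomial. By $(\mathcal F)$, its success probability is $\bar F(y_j^\pm;x)(1+O(\delta))$. Chebyshev's inequality gives $y_j^-<Q_j\le y_j^+$, except with conditional probability
$$O\big(1/(Nu\delta^{3/2})\big)=O(\delta^{1/2}\ln n).$$
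Since $\eta=O(\delta)$ in this range, with probability tending to one
$$|\kappa|+|\vartheta|\le C\delta^{3/4},\tag{7}$$
where $\kappa$ and $\vartheta$ are as in Lemma 3 with $\omega=Q_0$.

We condition on the first $n_0$ observations and consider any sequence of their values satisfying (7). Lemma 3 applies with $\alpha_1=\alpha_2=\delta$. In particular, $|D|\le C\delta^{3/4}(1+|\ln w|)$ for $|\zeta|\le\ln n$ and $w\ge\min(w_0,1)$.

*The mean.* Let $U_i:=\psi(Z_i,W_i)\mathbf 1\{Z_i\le\ln n\}$. Since $\psi(r,w)=-\int_0^wvG''(r,v)\,dv$, Fubini's theorem gives
$$\mathbb EU_i=h^pu\int_{|\zeta|\le\ln n}g(x+h\zeta)e^{D}\,d\nu.$$
We make three changes to this integral and bound their costs by Lemma 2(b).

- Replacing $g(x+h\zeta)$ by $g(x)$ costs $O(h)$.
- Replacing $e^D$ by $1+D$ costs $O(\delta^{3/2})$.
- Then removing the restriction on $\zeta$ costs $O(n^{-1/2})$.

All three costs are $o(\delta)$. As $\nu$ has mass zero,
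$$\mathbb EU_i=h^pu\,g(x)\Big\{\int D\,d\nu+o(\delta)\Big\}.$$
Write $D$ as $D(0,w)$ plus a remainder, and apply (6) to the first part. Lemma 3 and Lemma 2(d),(e) give
$$\Big|\int D\,d\nu-\vartheta\Lambda\Big|\le\delta\Big\{\int_{w_0}^\infty\frac{M(w)}{w^{1+\beta}}\,dw+\int|\zeta|\,d|\nu|+o(1)\Big\}=\delta\{\Lambda-J+o(1)\}.\tag{8}$$

*The fluctuations.* For $k=2,3$,
$$\frac{\mathbb E|U_i|^k}{h^pu}=\iint_{|\zeta|\le\ln n}g(x+h\zeta)\frac{\partial_w|\psi|^k}{w}\,e^D\,dw\,d\zeta\to g(x)\iint\frac{|\psi|^k}{w^2}\,dw\,d\zeta<\infty.$$
Here we used dominated convergence, with $|\partial_w|\psi|^k|/w\le k|\psi|^{k-1}|G''|$, and then integration by parts. For $k=2$ the limit is $g(x)J$. Since $nh^pu\to\infty$, Lyapunov's theorem and (3) yield
$$\frac{\sum_{i>n_0}U_i}{(n-n_0)h^pu\,g(x)}=\int D\,d\nu+\delta\sqrt{J\theta^{-q}}\,N_n,\qquad N_n\xrightarrow{\mathcal D}N(0,1).$$
The right side is $O_{\mathbb P}(\delta^{3/4})$.

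The binomial count in the denominator of (4) equals $(n-n_0)h^pu\,g(x)|S|\{1+O_{\mathbb P}(\delta^{3/4})\}$. Also $\ln(\tilde\gamma/\gamma(x))=-\vartheta+O(\delta^{3/2})$. Together with (8), this gives
$$\frac1\delta\ln\frac{\hat\gamma_n^*}{\gamma(x)}=B_n+\frac{\sqrt{J\theta^{-q}}}{\Lambda}N_n+o_{\mathbb P}(1),$$
where $B_n$ is non-random and $|B_n|\le1-J/\Lambda$. Each error probability is therefore at most $\bar\Phi(\sqrt{J\theta^q})+o(1)$. ∎

### Proof of Theorem 2

We use the sequences (2). Fix $a$ with $0<|a|<1$, and put
$$R:=\sqrt\lambda,\qquad\tau(r):=e^{-(r-R)_+/\lambda},\qquad\gamma_a:=1+a\delta,\qquad w(y):=(uy)^{1/\gamma_a}.$$
For $y\ge1$ and $r=|z-x|/h$, define $P_a$ by
$$\bar F_a(y;z):=y^{-1}e^{a\delta H(r,y)},\qquad H(r,y):=\tau(r)\{G(r\wedge R,w(y))-G(r\wedge R,w(1))\}.$$
By Lemma 2(b), $y\,\partial_yH$ is uniformly bounded. For large $n$ this is therefore a survival function, with
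$$-\ln\bar F_a(y;z)=(1+O(\delta))\ln y.\tag{9}$$
We take $y_0=3/2$.

*Condition $(\mathcal F)$.* We show that $H(\cdot,y)$ has Lipschitz constant at most $(1+o(1))\ln y/\lambda$, uniformly in $y\ge1$.

First consider $r\in[0,R]$. The equality $w(y)=w_0$ holds at $\ln y=\lambda':=\lambda+\gamma_a\ln w_0$, and $\lambda'\sim\lambda$. For $\ln y\ge\lambda'$, Lemma 2(a) bounds the constant by $1+w(1)/w_0=1+o(1)$. For $\ln y\le\lambda'$, the linearity of $G(r,\cdot)$ on $[0,w_0]$ gives the bound $\{w(y)-w(1)\}/w_0$. This bound is convex in $\ln y$, vanishes at 0 and is at most 1 at $\lambda'$. It is therefore at most $\ln y/\lambda'$.

Next consider $r\ge R$. Eventually $R>r_0$, so $0\le wG'(R,w)\le1$. The difference in braces then lies in $[0,\ln y/\gamma_a]$, while $\tau$ has Lipschitz constant $1/\lambda$. This proves the claim.

Since $\delta/(h\lambda)=c$, we obtain
$$|\ln\bar F_a(y;z)-\ln\bar F_a(y;z')|\le(|a|+o(1))\,c\,|z-z'|\ln y.$$
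With (9), this gives $(\mathcal F)$ for large $n$.

*The second order conditions.* Differentiation gives $1/\gamma(z)=1-a\delta\tau(r)/\gamma_a$, so that $\gamma(x)=\gamma_a$. With $w=w(y)$, it also gives
$$\eta(y;z)=\frac{\gamma(z)}{\gamma_a}\,a\delta\,\tau(r)\{wG'(r\wedge R,w)-1\}.\tag{10}$$
By Lemma 2(c), $|\eta(y;x)|\le|a|A(u/w)^\beta$. Moreover, $H(0,y)-\ln w=O(\lambda)$ uniformly in $y\ge1$, and $\delta\lambda\to0$. Hence
$$\bar F_a(y;x)=\frac uw\,e^{a\delta\{H(0,y)-\ln w\}}=\frac uw(1+o(1)).$$
So $(\mathcal H)$ holds, and $P_a\in\mathcal P$ for large $n$.

For $w\ge w_3(r\wedge R)$, the braces in (10) equal $-w^{-\beta}$. Thus $(\mathcal R_2)$ holds at every $z$, with $\rho(z)=-\beta\gamma(z)/\gamma_a$. In particular $\rho(x)=-\beta$.

Since $w_3(r\wedge R)\le Ce^R$ and $\delta w^{-\beta}\le Cy^{-\beta/\gamma_a}$, we have, for fixed $k\in(\beta'/\beta,1)$,
$$|\eta(y;z)|\le C\min\big(\delta,\ e^{\beta R}y^{-\beta/\gamma_a}\big)\le C\delta^{1-k}e^{k\beta R}\,y^{-k\beta/\gamma_a}.$$
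The coefficient tends to zero. By (9), the right side is eventually at most $A\bar F_a^{\beta'}(y;z)$. Hence $P_a$ also belongs to the restricted class.

*The likelihood ratios.* Under $P_0$, let $X$ have density $g$ and let $Y$ be independent of $X$ with survival function $1/y$. Then
$$\xi_a:=\frac{dP_a}{dP_0}-1=e^{a\delta H}(1-a\delta\,y\,\partial_yH)-1$$
has mean zero under $P_0$. In the variables $\zeta=(z-x)/h$ and $v=uy$, the law $P_0$ has density $h^pu\,g(x+h\zeta)v^{-2}\mathbf 1\{v\ge u\}$. Also $\xi_a/\delta\to a\psi(|\zeta|,v)$ pointwise.

Lemma 2(b) gives $|H|+|y\,\partial_yH|\le C\tau(r)\ln(1+we^{-(r\wedge R)})$. For large $n$, therefore,
$$|\xi_a|/\delta\le C\tau(r)e^{-(r\wedge R)/5}\min(w,w^{1/5})\le Ce^{-r^{1/3}/5}\min(v^{3/4},v^{1/4}).$$
The last inequality follows by considering $r\le R$, $R<r\le R^3$ and $r>R^3$ separately. The square and the cube of this bound are integrable against $v^{-2}\,dv\,d\zeta$, and the Lipschitz density $g$ is bounded. Dominated convergence, (3) and Lemma 2(e) now give
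$$n\,\mathbb E_0(\xi_a\xi_{a'})\to aa'\varsigma^2,\qquad n\,\mathbb E_0|\xi_a|^3\to0,\qquad\varsigma^2:=J\theta^q.$$

Take $a\in(0,1)$, expand $\ln(1+\xi_{\pm a})$ to second order, and apply Lyapunov's theorem. Under $P_0^n$, the log-likelihood ratios of $P_{\pm a}^n$ converge jointly to $\pm a\varsigma Z-a^2\varsigma^2/2$, with $Z$ standard normal. By Fatou's lemma for weak convergence,
$$\liminf_{n\to\infty}\int\min(dP_a^n,dP_{-a}^n)\ge\mathbb E\,e^{-a\varsigma|Z|-a^2\varsigma^2/2}=2\bar\Phi(a\varsigma).$$

Since $\ln(\gamma_a/\gamma_{-a})>2a\delta$, the events $\{\hat\gamma>e^{a\delta}\gamma_{-a}\}$ and $\{\hat\gamma<e^{-a\delta}\gamma_a\}$ cover the sample space. Consequently
$$\liminf_{n\to\infty}\inf_{\hat\gamma}\mathcal E_n(\hat\gamma,a\theta\varepsilon_n)\ge\bar\Phi\big(a\sqrt{J\theta^q}\big).$$
Replace $\theta$ by $\theta/a$ and let $a\uparrow1$. ∎

Corollary 1 follows at once from Theorems 1 and 2.

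### Proof of Theorem 3

Take a tuning $(h,u)$ and a sequence of laws in $\mathcal P$. Apply Lemma 3 with $\tilde\gamma=\gamma(x)$, so that $\kappa=\vartheta=0$. Put $\alpha_3:=(nh^pu\,g(x))^{-1/2}$ and $\delta:=\theta\varepsilon_n$. All three $\alpha_j$ tend to zero, and $h=o(\alpha_1)$.

For every $t\ge0$, Fubini's theorem gives
$$\frac{\mathbb ET_t(K)}{\gamma^t(x)\Gamma(t+1)\,u}=\iint K(-\zeta)\,g(x+h\zeta)\,e^{D(\zeta,e^v)}\,\pi_t(dv)\,d\zeta.$$
Applied to products of kernels and sums of powers, the same formula gives the second and third moments of the summands. Thus the centred ratios $\alpha_3^{-1}\{T_t(K)/\mathbb ET_t(K)-1\}$ satisfy Lyapunov's condition. The limiting covariance for $(t,K)$ and $(t',L)$ is
$$\|KL\|_1\,\frac{\Gamma(t+t'+1)}{\Gamma(t+1)\Gamma(t'+1)}.$$
Taking logarithms, we obtain
$$\ln\frac{\hat\gamma}{\gamma(x)}=B_n+\alpha_3\sqrt V\,N_n,\qquad N_n\xrightarrow{\mathcal D}N(0,1),\tag{11}$$
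with the non-random term
$$B_n=\iint D(\zeta,e^v)\,\frac{K(-\zeta)\pi_{t_1}(dv)-L(-\zeta)\pi_{t_2}(dv)}{t_1-t_2}\,d\zeta+o(\alpha_1+\alpha_2).$$
We will also use that $\pi_{t_1}(v,\infty)\ge\pi_{t_2}(v,\infty)$ and
$$\int_0^\infty e^{-\beta v}\{\pi_{t_1}(v,\infty)-\pi_{t_2}(v,\infty)\}\,dv=(t_1-t_2)b_2.\tag{12}$$

*The lower bound.* Fix $a\in(0,1)$. Let $\phi_1$ be smooth and compactly supported on $\mathbb R$, with $|\phi_1|\le1$. Let $\phi_2(v):=\int_0^{v_+\wedge k}e^{-\beta s}\,ds$ for some $k>0$. With $v=\ln(uy)$, set
$$\bar F(y;x+h\zeta):=y^{-1}\exp\{a\alpha_1(|\zeta|\wedge1)\phi_1(v)+a\alpha_2\phi_2(v)\},\qquad y\ge1.$$
For large $n$ this is a survival function, with $\gamma(x)=1$ and $\omega=1/u$. It satisfies $(\mathcal F)$, because $-\ln\bar F\sim\ln(1/u)$ on the support of $\phi_1$. It satisfies $(\mathcal H)$, because $|\eta(y;x)|\le Ay^{-\beta}$ and $\bar F(y;x)\ge1/y$.

By the definition of $b_1$ and by (12), we can choose $\phi_1$ and $k$ so that $B_n\ge a^2(b_1\alpha_1+b_2\alpha_2)$ eventually. With $x_j:=a^2b_j\alpha_j/\delta$, (11) gives
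$$\mathcal E_n(\hat\gamma,\delta)\ge\bar\Phi\Big(\frac{\delta(1-x_1-x_2)}{\alpha_3\sqrt V}\Big)-o(1).$$
Along indices with $x_1+x_2\ge1$, this is at least $1/2-o(1)$. Along the others $u=O(\delta^{1/\beta})$, so $\ln(1/u)\ge(1+o(1))\ln n/(\beta q)$ and
$$\delta^2/\alpha_3^2\le(1+o(1))\,\theta^q\,(\alpha_1/\delta)^p(\alpha_2/\delta)^{1/\beta}.\tag{13}$$
On the triangle $x_1,x_2\ge0$, $x_1+x_2\le1$, the maximum of $(1-x_1-x_2)^2x_1^px_2^{1/\beta}$ is $4p^p\beta^{-1/\beta}q^{-q}$. The squared argument of $\bar\Phi$ is therefore at most $a^{-2(q-2)}\tilde J\theta^q+o(1)$. Let $a\uparrow1$.

*Attainment.* By Lemma 3 and (12), the contribution of $D(0,\cdot)$ to $|B_n|$ is at most $(b_2+o(1))\alpha_2$. The contribution of $D(\zeta,\cdot)-D(0,\cdot)$ is at most
$$\frac{\alpha_1}{t_1-t_2}\Big\{\int|\zeta|\,\big\|K(\zeta)\pi_{t_1}-L(\zeta)\pi_{t_2}\big\|\,d\zeta+o(1)\Big\}.$$
This equals $(b_1+o(1))\alpha_1$ if $K=L$. It also does so if $t_2=0$, since $\pi_{t_1}$ and $\pi_0$ are mutually singular.

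Choose the tuning for which $b_1\alpha_1=p\delta/q$ and $b_2\alpha_2=\delta/(\beta q)$. Then $|B_n|\le(1-2/q+o(1))\delta$, and (13) is an asymptotic equality. The claim follows from (11). ∎

### Proof of Theorem 4

In this proof, constants depend only on $\beta$.

*The growth of $J$.* The function $s$ increases on $[0,r_0]$, so (5) gives $s(r)\le Ce^{-m-r}$ for all $r$. As $s$ takes negative values, $w_0<1$ and $m>\chi(1)>0$. The inequality $\chi(w)\ge w^{-\beta}-1$ gives $w_0^{-\beta}\le m+1$. Hence $|G'|\le C(m+1)^{1+1/\beta}$ everywhere. Finally, $s(r)\le f'(1/2)<0$ for $r\le m-\chi(1/2)$.

By Lemma 1, the positive and negative parts of $s(|\zeta|)$ have equal integrals. Using $\int e^{-|\zeta|}\,d\zeta=|S|\,p!$, we get
$$(m-C)_+^p\le Ce^{-m}p!,\qquad e^{-m}\int_{r_0}^\infty pr^{p-1}e^{-r}\,dr\le C(m+C)^{p+1+1/\beta}.$$
By Stirling's formula, the first inequality implies $\limsup m/p\le\mu<1$. The integral in the second is then asymptotic to $p!$, which gives $\liminf m/p\ge\mu$. Thus $m\sim\mu p$ and $(e^{-m}p!)^{1/p}\sim\mu p$.

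For $r\ge r_0$ we have $\int G'^2\,dw\asymp e^{-m-r}$. For $r\le r_0$ this integral is at most $C(m+1)^{2+2/\beta}$, since $0\le G'\le1/w$ beyond $w_*$. It follows that $(J/|S|)^{1/p}\sim\mu p$. Therefore, uniformly in $t$, $K$ and $L$,
$$\mathcal L^{q/p}=(1+o(1))\,\mu p\,\Theta,\qquad\Theta:=b_1\big(|S|\,V\,b_2^{1/\beta}\big)^{1/p}.\tag{14}$$

*The kernels.* For $R>m_K$, the Cauchy–Schwarz inequality gives
$$(R-m_K)^2\le\Big(\int K(\zeta)(R-|\zeta|)_+\,d\zeta\Big)^2\le\|K\|_2^2\,\frac{2|S|R^{p+2}}{(p+1)(p+2)}.$$
Taking $R=m_K(p+2)/p$, we find $|S|\|K\|_2^2\ge e^{-2}m_K^{-p}$. The uniform density on any centred ball satisfies $|S|\|K\|_2^2\le m_K^{-p}$.

*The first family.* Here $b_1=(m_K+m_L)/t$ and $b_2\asymp1/(1+t)$. We have $c_t\asymp4^t/\sqrt{1+t}$, and $(c_t-1)/t^2\to\pi^2/6$ as $t\to0$. Hence
$$Vb_2^{1/\beta}\ge(2+t)^{-C}\big(4^t\|K\|_2^2+\|L\|_2^2\big).$$
For $t\ge1$ the reverse inequality holds with the factor $(2+t)^C$. It follows that
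$$(2+t)^{C/p}\,\Theta\ge\frac{m_K+m_L}{t}\max\Big(\frac{4^{t/p}}{m_K},\frac1{m_L}\Big)\ge\frac{1+4^{t/p}}t.$$
If $K=L$, the middle expression equals $2\cdot4^{t/p}/t$. For $t\ge1$, uniform kernels attain these two bounds up to a factor $(2+t)^{C/p}$: take $m_K=4^{t/p}m_L$ for the first and $K=L$ for the second.

The factors $(2+t)^{\pm C/p}$ tend to one uniformly for $t\le p^2$. For $t>p^2$, the lower bounds on $\Theta$ tend to infinity uniformly. It remains to minimize the explicit expressions.

- For $t=1$, $\inf\Theta\to2$.
- For $K=L$, $p\inf\Theta\to2e\ln4$.
- Without restriction, $p\inf\Theta\to(\ln4)/\mu$, because $(1+e^v)/v$ has minimum $1/\mu$ on $(0,\infty)$, attained at $v=1+\mu$.

*The second family.* Here $b_2=(1+\beta)^{-t-1}$, so
$$Vb_2^{1/\beta}\ge(2+t)^{-C}e^{k_\beta t}\|K\|_2^2.$$
When $K=L$, the reverse inequality holds with the factor $(2+t)^C$. Also $b_1\ge m_Kd_t$, where $d_t:=\inf_k\|\pi_{t+1}-k\pi_t\|$.

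The number $d_t$ is bounded away from zero on bounded sets of $t$. Otherwise, comparing total masses and taking weak limits would give $\pi_{t+1}=\pi_t$ for some $t\ge0$. For $t>0$,
$$\|\pi_{t+1}-k\pi_t\|=\int|v/t-k|\,\pi_t(dv).$$
By the central limit theorem and uniform integrability, both $d_t$ and $\|\pi_{t+1}-\pi_t\|$ are asymptotic to $\sqrt{2/(\pi t)}$ as $t\to\infty$.

Arguing as for the first family, with or without the restriction $K=L$,
$$\inf\Theta\sim\min_{t>0}\sqrt{\frac2{\pi t}}\;e^{k_\beta t/p}=2\sqrt{\frac{e\,k_\beta}{\pi p}}.$$

Insert these four results in (14). In each case $\inf\mathcal L^{q/p}$ lies between $1/C$ and $Cp$. Raising it to the power $p/q=1+O(1/p)$ therefore changes it by a factor tending to one. This proves (i)–(iv). ∎
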